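# Exact Gain Conditions for Continuous Stochastic Approximation under Stationary Noise with Integrable Covariance

Claude

*Autonomous unpublished manuscript*

We consider the one-dimensional continuous Kiefer-Wolfowitz procedure with gain $a(t)$ and span $c(t)\to0$, where for large $t$ the function $ta(t)$ is nondecreasing and $c(t)$, $\sqrt t\,a(t)/c(t)$ are nonincreasing. Under a sign condition on the derivative of the regression function, the procedure converges almost surely for every bounded, centred, strictly stationary additive noise with integrable covariance if and only if $\int^\infty (a/c)^2\log(1/c)\,dt<\infty$. For wide-sense stationary noise the logarithm must be squared. Without boundedness, $\log(1/c)$ must be replaced by $\log t$. The Robbins-Monro procedure is treated at the same time.

## 1. INTRODUCTION

Continuing the work of Driml and Nedoma [3], Sorour [13] studied a continuous version of the Kiefer-Wolfowitz procedure [5]. For an additive noise $h(t)$ it reads

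$$(1.1)\qquad \frac{dX(t)}{dt}=-\frac{a(t)}{2c(t)}\big[r(X(t)+c(t))-r(X(t)-c(t))+h(t)\big].$$

For $a(t)=1/t$, $c(t)=t^{-\gamma}$, and a covariance condition of order $\alpha$, he obtained almost sure convergence to the stationary points of $r$ when $0<\gamma<\alpha/4$. His main example is stationary noise with integrable covariance, where $\alpha=1$.

We determine how far this result can be improved. In Section 6 we show that for $\alpha<2$ the exact threshold is $\alpha/2$, which needs only classical tools. Our main subject is the exact condition on general gains when the noise is stationary with integrable covariance. Under the assumptions of Section 2 and condition **A** below, (1.1) converges for every noise of a given class if and only if

$$(1.2)\qquad \int^\infty \frac{a^2(t)}{c^2(t)}\,w(t)\,dt<\infty ,$$

with the following weights $w$.

| | strictly stationary | wide-sense stationary |
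|---|---|---|
| bounded noise | $\log(1/c(t))$ | $\log^2(1/c(t))$ |
| finite variance only | $\log t$ | $\log^2 t$ |

Thus the classical condition, which is (1.2) with $w=1$, is insufficient even for bounded strictly stationary noise. Our counterexample for this class is absolutely regular and its covariance has compact support. Theorems 4.1, 5.1 and 5.2 also cover intermediate growth of the noise and the Robbins-Monro procedure.

The entry $\log^2t$ is in substance classical. It comes from the Rademacher-Menshov theorem, which was applied to stochastic approximation by Kushner and Clark [6]. For the exactness of that theorem for orthogonal and wide-sense stationary series, see Menshov [10], Tandori [14] and Gaposhkin [4]. Recent work on admissible gains, such as [8] and [11], uses Markov or martingale structure, which is absent here.

The closest earlier result is due to Cuny [1, Theorem 4.5 of the arXiv version], who builds on Zhao and Woodroofe [16]. If the partial sums of a strictly stationary sequence satisfy $ES_n^2=O(n)$, then almost surely

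$$(1.3)\qquad S_n=o\big(\sqrt n\,\log n\,(\log\log n)^{s}\big)\quad\text{for every } s>\tfrac12 .$$

For $a(t)=1/t$ this gives, on the same scale of functions, the sufficiency in the first column. To our knowledge, the first row for general gains and the necessity in the first column are new. The first row cannot be obtained by proving convergence of the weighted noise integral, which may diverge while the procedure converges (Remark 5.2).

## 2. BASIC ASSUMPTIONS AND NOTATIONS

Logarithms are to the base 2. A dyadic interval of level $i$ is an interval $[j2^i,(j+1)2^i)$, where $i,j$ are integers of either sign. The letter $C$ stands for positive constants which do not depend on time or on the running indices.

Together with (1.1) we consider the Robbins-Monro procedure

$$(2.1)\qquad \frac{dX(t)}{dt}=-a(t)\,[r(X(t))+h(t)].$$

We assume the following.

- (i) The functions $a$, $c$ are positive and continuous on $[0,\infty)$. For (1.1), $c(t)\to0$. For (2.1) we put $c\equiv\frac12$. In both cases $b=a/(2c)$.
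- (ii) For large $t$, the function $ta(t)$ is nondecreasing, and $c(t)$, $\sqrt t\,b(t)$ are nonincreasing.
- (iii) $M(t)\ge1$ is a nondecreasing function such that $\log M(t)/\log t$ is nonincreasing for large $t$. It will bound the growth of the noise.
- (iv) The noise $h$ is a real process with continuous paths, mean zero and finite variance.

Put $g=r'$ for (1.1) and $g=r$ for (2.1). Both equations have the form

$$(2.2)\qquad \frac{dX(t)}{dt}=-a(t)g_t(X(t))-b(t)h(t).$$

Here $g_t(x)$ is the mean of $g$ over $[x-c(t),x+c(t)]$ for (1.1), and $g_t=g$ for (2.1).

The weight which decides convergence is

$$(2.3)\qquad L(t)=\log\Big(2+\frac{M(t)}{c(t)}\Big).$$

We write $b_n,M_n,L_n$ for the values of $b,M,L$ at $t=2^n$, and we put $s_n=\log(1/b_n)$, $q_n=2^nb_n^2$. Only large $n$ are considered.

By (ii), for large $t$ the functions $a,b$ are nonincreasing, $tb(t)$ and $\sqrt t\,c(t)$ are nondecreasing, and $1/a(t)\le Ct$. Hence $q_n$ is nonincreasing, and by (iii) there is $D\ge1$ such that

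$$(2.4)\qquad \tfrac12\le s_{n+1}-s_n\le1,\qquad 0\le\log\frac{M_{n+1}}{M_n}\le D,\qquad 0\le L_{n+1}-L_n\le D .$$

Since $L_n\ge1$, it follows that for $k=1,2$

$$(2.5)\qquad \int^\infty b^2L^k\,dt<\infty\iff\sum_n q_nL_n^k<\infty .$$

## 3. CONDITIONS AND PRELIMINARIES

*Condition on the regression function*

**A:** The function $g$ exists and is continuous, its set of roots $\Theta$ is finite, and
$$\limsup_{x\to-\infty}g(x)<0<\liminf_{x\to\infty}g(x).$$

This is the hypothesis of [13] without its Lipschitz requirement. For large $|x|$, uniformly in $t$, the function $g_t(x)$ has the sign of $x$, so solutions of (2.2) cannot explode. Uniqueness will not be needed. As $\Theta$ is finite, a solution approaches $\Theta$ if and only if it converges to a point of $\Theta$.

*Conditions on the noise*

**N 1:** $h$ is stationary in the wide sense, and its covariance $R$ satisfies $\sigma^2=\int_{-\infty}^\infty|R(t)|\,dt<\infty$.

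**N 2:** There is an almost surely finite random variable $Z$ such that $\int_t^{t+1}h^2\,d\tau\le Z^2M^2(t)$ for all $t\ge0$.

**N 3:** $h$ is strictly stationary.

**Remark 3.1.** A bounded noise satisfies **N 2** with $M\equiv1$. For (1.1), $L$ is then of the order $\log(1/c)$. With $M(t)=1+t$, condition **N 2** follows from **N 1** by Markov's inequality and the Borel-Cantelli lemma, and $L$ is of the order $\log t$. These two choices give the two rows of the table.

**Remark 3.2.** In [13] the noise $\zeta(t,x)$ may depend on $x$, provided that $h_1(t)\le\zeta(t,x)\le h_2(t)$ for two continuous processes. If both are centred, then $h_1=h_2$ almost surely. So nothing is lost in that setting by taking the noise additive.

The next lemma is a form of the Kushner-Clark criterion [6]; for its necessity in discrete time see [15]. Put

$$(3.1)\qquad W(u)=\sup_{u\le v\le u+1/a(u)}\Big|\int_u^v bh\,dt\Big| .$$

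**Lemma 3.1.** *Let* (i) *and* **A** *hold. For large $t$, let $a$, $b$ be nonincreasing and $ta(t)$ nondecreasing. Let $h$ be a continuous function.*

(a) *If $W(u)\to0$, then every solution of* (2.2) *converges to a point of $\Theta$.*

(b) *No solution converges to a point of $\Theta$ if there are $u_j<v_j$ with*

$$(3.2)\qquad u_j\to\infty,\qquad \sup_j\int_{u_j}^{v_j}a\,dt<\infty,\qquad \inf_j\, b(v_j)\Big|\int_{u_j}^{v_j}h\,dt\Big|>0 .$$

Proof. (a) Cut $[u,\infty)$ at the points $t_0=u$, $t_{i+1}=t_i+1/a(t_i)$. Since $t_{i+1}\le Ct_i$ and $ta(t)$ is nondecreasing, the integral of $a$ over each piece is at least $1/C$. Therefore

$$\Big|\int_u^v bh\,dt\Big|\le\eta(u)\Big(1+\int_u^v a\,dt\Big)\quad\text{for all } v\ge u,\qquad\text{where }\eta(u)\to0 .$$

Let $J$ be a compact interval of positive length on which $g>0$, or the half-line $[\max\Theta+1,\infty)$. For some $\mu>0$ and all large $t$ we have $g_t\ge\mu$ on $J$. If $u$ is large and $X$ stays in $J$ during $[u,v]$, then

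$$X(v)-X(u)\le\eta(u)-\frac\mu2\int_u^v a\,dt .$$

As $\int^\infty a\,dt=\infty$, the solution cannot remain in $J$ forever. If $J$ is compact, it also cannot cross $J$ upwards at arbitrarily late times. The symmetric statements hold where $g<0$.

If $\liminf X<\limsup X$, some compact interval without roots is crossed in both directions at arbitrarily late times, which is impossible. So $X$ has a limit in $[-\infty,\infty]$. This limit can be neither infinite nor a point where $g\ne0$.

(b) Suppose that $X(t)\to\theta\in\Theta$, so that $g_t(X(t))\to0$. The second mean value theorem, applied to the nondecreasing factor $1/b$, gives $\xi_j\in[u_j,v_j]$ with

$$b(v_j)\int_{u_j}^{v_j}h\,dt=\int_{\xi_j}^{v_j}bh\,dt=X(\xi_j)-X(v_j)-\int_{\xi_j}^{v_j}a\,g_t(X)\,dt\to0 .$$

This contradicts (3.2). ∎

## 4. ALMOST SURE CONVERGENCE OF THE PROCEDURES

**Theorem 4.1.** *Let* (i)–(iv), **A**, **N 1** *and* **N 2** *hold. Suppose that either*

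(a) $\int^\infty b^2L^2\,dt<\infty$, *or*

(b) $\int^\infty b^2L\,dt<\infty$ *and* **N 3** *holds.*

*Then, with probability one, every solution of* (2.2) *converges to a point of $\Theta$.*

Only about $L(t)$ dyadic levels of the noise matter at time $t$. Intervals longer than $1/a$ do not occur in (3.1), and very short intervals are controlled by the size of the noise, as in the strong laws for bounded variables in [9]. In case (b) we apply the maximal ergodic theorem at each level, a device used by Cuny [2, Proposition 4.1].

Proof. *Reduction to a band of levels.* Choose an integer $p$ such that $u+1/a(u)\le2^{n+p}$ for all large $n$ and all $u\in[2^n,2^{n+1}]$. Let $H_{i,n}$ be the maximum of $|\int_Ih\,dt|$ over the dyadic intervals $I\subset[0,2^{n+p}]$ of level $i$, or zero if there are none. By **N 1**, $E(\int_Ih\,dt)^2\le\sigma^2|I|$. Bounding the maximum of the squares by their sum, we get

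$$(4.1)\qquad EH_{i,n}^2\le\sigma^22^{n+p}.$$

Let $u\in[2^n,2^{n+1}]$ and $u\le v\le u+1/a(u)$. By the second mean value theorem, $\int_u^vbh\,dt=b(u)\int_u^\xi h\,dt$ for some $\xi\in[u,v]$. Moreover,

$$\xi-u\le\frac2{a(2^n)}=\frac1{b_nc(2^n)}\le2^{s_n+L_n}.$$

Fix an integer $\kappa\ge1$. Put $\rho_n=\lfloor s_n-2L_n\rfloor-\kappa$, and let $B_n$ be the set of integers in $[\rho_n,s_n+L_n]$. The interval $[u,\xi]$ splits into at most two dyadic intervals of each level in $B_n$ and at most two end pieces of length at most $2^{\rho_n}$.

By **N 2**, (2.4) and the Schwarz inequality, the integral of $|h|$ over an end piece is at most $CZM_n(2^{\rho_n}+2^{\rho_n/2})$. Since $c$ is bounded, $M_n\le C2^{L_n}$, and hence

$$b_nM_n\big(2^{\rho_n}+2^{\rho_n/2}\big)\le C\big(2^{-\kappa}+b_n^{1/2}2^{-\kappa/2}\big).$$

So, with a constant $C_0$ independent of $\kappa$,

$$(4.2)\qquad \sup_{2^n\le u\le2^{n+1}}W(u)\le2Y_n+C_0Z2^{-\kappa/2},\qquad\text{where } Y_n=b_n\sum_{i\in B_n}H_{i,n}.$$

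By Lemma 3.1 it is enough to prove that $Y_n\to0$ almost surely for each fixed $\kappa$. From now on constants may depend on $\kappa$.

*Case* (a). The set $B_n$ has at most $CL_n$ elements. By (4.1) and Minkowski's inequality, $EY_n^2\le Cq_nL_n^2$. This is summable by (2.5), so $Y_n\to0$ almost surely.

*Case* (b). Define $G_i\ge0$ by

$$G_i^2=\sup_{N\ge1}\frac1N\sum_{j=0}^{N-1}2^{-i}\Big(\int_{j2^i}^{(j+1)2^i}h\,dt\Big)^2 .$$

Then $H_{i,n}^2\le2^{n+p}G_i^2$ for all $n$ simultaneously. The summands form a nonnegative strictly stationary sequence with mean at most $\sigma^2$. The maximal ergodic theorem therefore gives $P(G_i>x)\le\sigma^2/x^2$. For every event $F$,

$$E(G_i1_F)\le\int_0^\infty\min\big(P(F),\sigma^2x^{-2}\big)\,dx=2\sigma\sqrt{P(F)} .$$

Let $B$ be a finite set of levels and take $F=\{\sum_{i\in B}G_i>x\}$. Then $xP(F)\le2\sigma|B|\sqrt{P(F)}$, that is,

$$(4.3)\qquad P\Big(\sum_{i\in B}G_i>x\Big)\le\frac{4\sigma^2|B|^2}{x^2}.$$

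Take $n_1$ large and put $n_{j+1}=n_j+\lceil L_{n_j}\rceil$. For $n_j\le n\le n_{j+1}$, (2.4) gives

$$L_n\le(1+2D)L_{n_j},\qquad |s_n-s_{n_j}|\le2L_{n_j}.$$

So the union $B$ of the corresponding sets $B_n$ has at most $CL_{n_j}$ elements. For all these $n$ we have $Y_n\le C\sqrt{q_{n_j}}\sum_{i\in B}G_i$. By (4.3), for $x>0$ and $j\ge2$,

$$P\Big(\max_{n_j\le n<n_{j+1}}Y_n>x\Big)\le\frac{C}{x^2}\,q_{n_j}L_{n_j}^2\le\frac C{x^2}\sum_{n_{j-1}\le n<n_j}q_nL_n .$$

The last step uses the monotonicity of $q_n$ and $L_n$, together with $L_{n_j}\le CL_{n_{j-1}}\le C(n_j-n_{j-1})$. The right side is summable in $j$ by (2.5), and the Borel-Cantelli lemma gives $Y_n\to0$ almost surely. ∎

## 5. ALMOST SURE FAILURE OF THE PROCEDURES

Both counterexamples use a random pulse whose covariance is that of a band of white noise, but whose primitive has a high peak. It is a version, in terms of Haar functions, of Menshov's example [10].

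For a dyadic interval $I$, let $\psi_I$ equal $1/|I|$ on the left half of $I$, $-1/|I|$ on the right half, and zero elsewhere. Let $K_i(t,t')=2^{-i}$ if $t,t'$ lie in the same dyadic interval of level $i$, and let $K_i(t,t')=0$ otherwise. Then

$$(5.1)\qquad \sum_{|I|=2^i}|I|\,\psi_I(t)\psi_I(t')=K_{i-1}(t,t')-K_i(t,t').$$

We also write $\Delta_i(t)=2^{-i}\max(0,1-2^{-i}|t|)$.

**Lemma 5.1.** *Let $0\le k<m$ be integers. There are a random point $U\in[0,2^m)$ and a random step function $f$, vanishing outside $[0,2^m)$, such that $|f|\le2^{-k}$, $Ef(t)=0$, and*

$$(5.2)\qquad Ef(t)f(t')=2^{-m}\big(K_k(t,t')-K_m(t,t')\big),\qquad t,t'\in[0,2^m),$$

$$(5.3)\qquad P\Big(\int_0^Uf\,dt\ge\frac{m-k}{16}\Big)\ge\frac18 .$$

We call $(f,U)$ a *$(k,m)$-pulse*. The pulse is *high* if the event in (5.3) occurs.

Proof. Let $U$ be uniform, and let $I_i$ be the dyadic interval of level $i$ containing $U$. Put $\chi_i=1$ if $U$ lies in one of the two middle quarters of $I_i$, and $\chi_i=-1$ otherwise. Define

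$$f=\sum_{i=k+1}^m\chi_i\psi_{I_i}.$$

Clearly $|f|\le2^{-k}$.

Flipping the binary digit of $U$ of weight $2^{i-2}$ preserves the law of $U$ and reverses $\chi_i$. It changes neither $I_j$ for $j\ge i$ nor $\chi_j$ for $j>i$. So the summands are centred, and different summands are uncorrelated at any two times. Each dyadic interval of level $i$ in $[0,2^m)$ equals $I_i$ with probability $2^{i-m}$. Hence (5.2) follows from (5.1).

The integral $\int_0^U\psi_{I_i}\,dt$ is the distance from $U$ to the nearer end of $I_i$, divided by $|I_i|$. It is at most $\frac12$. Its mean is $\frac38$ on the middle quarters and $\frac18$ on the outer ones. Thus $Q=(m-k)^{-1}\int_0^Uf\,dt$ satisfies $Q\le\frac12$ and $EQ=\frac18$. It follows that $\frac18\le\frac1{16}+\frac12P(Q\ge\frac1{16})$, which is (5.3). ∎

We now choose the pulse which is to act at times near $2^n$. Fix $0<\varepsilon\le\frac12$, put $\delta=\varepsilon/(16D)$, and define

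$$k_n=\lceil s_n-\delta\log M_n\rceil,\quad N_n=\lceil\delta L_n\rceil,\quad m_n=k_n+N_n,\quad d_n=2^{m_n},\quad \nu_n=(N_nb_n)^2 .$$

The $(k_n,m_n)$-pulses have length $d_n$. They will occur at a rate close to $\nu_n$, multiplied by a factor close to $\nu_n^{-1/2}$.

**Lemma 5.2.** *The sequence $k_n$ is nondecreasing and takes every large integer value. For $n'>n$ it satisfies $n'-n\le4(k_{n'}-k_n+1)$. Further,*

$$(5.4)\qquad 2^{n/4}/C\le d_n\le C/a(2^n),$$

$$(5.5)\qquad \nu_n^{-1/2}2^{-k_n}\le M_n^\delta,$$

$$(5.6)\qquad \nu_nd_n\le Cd_n^{-1+\varepsilon}.$$

Proof. By (2.4), the increments of $s_n-\delta\log M_n$ lie in $[\frac14,1]$. This proves the assertions about $k_n$ and the lower bound in (5.4).

Since $2^{L_n}\le CM_n/c(2^n)$, we have

$$d_n\le \frac{C}{b_n\,c(2^n)^{\delta}}=\frac{2C\,c(2^n)^{1-\delta}}{a(2^n)},$$

and the upper bound follows because $c$ is bounded. Inequality (5.5) follows from $\nu_n^{-1/2}\le2^{s_n}$.

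Finally, $k_n\le s_n+1$ gives $b_n\le2^{N_n+1}/d_n$, so $\nu_n\le4\cdot16^{N_n}d_n^{-2}$. Also $N_n\le\delta Dn+C\le4\delta Dm_n+C$. Hence $16^{N_n}\le Cd_n^\varepsilon$, and (5.6) follows. ∎

For a strictly stationary process, let $\beta(s)$ be the coefficient of absolute regularity. It is the total variation distance between the joint law of $(h(t))_{t\le0}$ and $(h(t))_{t\ge s}$ and the product of their laws. If $\beta(s)\to0$, the process is mixing, and in particular ergodic.

**Theorem 5.1.** *Let* (i)–(iii) *hold, let $\int^\infty b^2L\,dt=\infty$, and let $0<\varepsilon\le\frac12$. There is a noise satisfying* (iv), **N 1**, **N 2** *and* **N 3** *with the following properties.*

1. *Its covariance has compact support, and $\beta(s)=O(s^{-1+\varepsilon})$.*
2. *If $M\equiv1$, it is bounded by a nonrandom constant.*
3. *Almost every path satisfies* (3.2). *Hence, almost surely, for every regression function satisfying* **A**, *no solution of* (2.2) *converges to a point of $\Theta$.*

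Proof. *Choice of bands.* Take $n_1$ so large that $k_{n_1}\ge5$. Let $n_{j+1}$ be the least $n>n_j$ with $k_n=m_{n_j}$, and put $\mathcal N=\{n_1,n_2,\dots\}$. The bands $(k_n,m_n]$, $n\in\mathcal N$, are adjacent, and the corresponding $d_n$ are increasing powers of 2.

If $n<n'$ are consecutive elements of $\mathcal N$, then $n'-n\le8N_n$ by Lemma 5.2. By (2.4),

$$\sum_{n\le i<n'}q_iL_i\le Cq_nN_n^2=C2^n\nu_n .$$

Hence (2.5) gives

$$(5.7)\qquad \sum_{n\in\mathcal N}2^n\nu_n=\infty .$$

In the rest of the proof, $n$ and $n'$ range over $\mathcal N$.

*Construction.* Take independent Poisson processes $\Pi_n$ on the whole line with intensities $\nu_n$. Attach to each $\tau\in\Pi_n$ an independent $(k_n,m_n)$-pulse $(f_\tau,U_\tau)$ and the interval $J_\tau=[\tau,\tau+2d_n]$. Delete $\tau$ if $J_\tau$ meets the interval of another point, deleted or not, of some $\Pi_{n'}$ with $n'\ge n$. This is a hard-core thinning of Matérn's type, and the intervals of the retained points are disjoint.

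By the Mecke formula [7], the retained points of $\Pi_n$ have intensity $\lambda_n=\nu_n\exp(-e_n)$, where by (5.6)

$$(5.8)\qquad e_n=\sum_{n'\ge n}\nu_{n'}(2d_n+2d_{n'})\le Cd_n^{-1+\varepsilon}.$$

In particular $\nu_n/C\le\lambda_n\le\nu_n$. Put $\tilde f_\tau(t)=\int_{t-1}^tf_\tau(y)\,dy$ and

$$(5.9)\qquad h(t)=\sum_{n}\ \sum_{\tau\in\Pi_n\text{ retained}}\lambda_n^{-1/2}\tilde f_\tau(t-\tau).$$

Each term is continuous and vanishes outside $J_\tau$. The retained intervals are disjoint and have length at least 2. So $h$ has continuous paths. It is strictly stationary by construction.

*Covariance.* Given the positions of all points, the pulses are independent and centred. By (5.2),

$$\int Ef_\tau(y)f_\tau(y+t)\,dy=\Delta_{k_n}(t)-\Delta_{m_n}(t)\qquad\text{for }\tau\in\Pi_n,$$

and the smoothing convolves this function with $\Delta_0$. The intensity $\lambda_n$ cancels the square of the factor $\lambda_n^{-1/2}$. Since the bands are adjacent,

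$$Eh(0)h(t)=\sum_{n}\big((\Delta_{k_n}-\Delta_{m_n})*\Delta_0\big)(t)=(\Delta_{k_{n_1}}*\Delta_0)(t).$$

For $t=0$ this calculation involves only nonnegative terms and shows that the variance is finite. That justifies it for every $t$ and gives $Eh(t)=0$. So **N 1** holds, with a compactly supported covariance.

*Growth.* By (5.5), the terms of (5.9) with index $n$ are bounded by $CM_n^\delta$. This proves property 2.

For general $M$, the probability that an interval of $\Pi_n$ meets $[0,d_n]$ is at most $3\nu_nd_n$, which is summable. So almost surely, for all large $n$, a term with index $n$ can be nonzero at $t\ge0$ only if $t>d_n\ge2^{\delta n}$. Here we used (5.4) and $\delta<\frac14$. For such $t$, (iii) gives $M(t)\ge M(2^{\delta n})\ge M_n^\delta$. The finitely many remaining indices contribute a bounded function. Thus $|h(t)|=O(M(t))$ almost surely, and **N 2** follows.

*Mixing.* For $\tau\in\Pi_n$ put $J_\tau^*=[\tau-2d_n,\tau+4d_n]$. A point can be deleted only by a point whose interval is at least as long. Therefore $h(t)$ is determined by the marked points with $t\in J_\tau^*$.

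The probability that some $J^*_\tau$ contains $[0,s]$ is at most

$$\sum_{n:\,6d_n\ge s}6\nu_nd_n\le Cs^{-1+\varepsilon}.$$

Remove all such points before carrying out the thinning. The resulting past $t\le0$ and future $t\ge s$ depend on disjoint parts of a Poisson process, so they are independent. They coincide with the original past and future outside an event of probability at most $Cs^{-1+\varepsilon}$. Hence $\beta(s)\le3Cs^{-1+\varepsilon}$.

*Failure of convergence.* Let $F_n$ be the event that $\Pi_n$ has a point with a high pulse in $[2^{n-1},2^n]$. These events are independent, and $P(F_n)\ge1-\exp(-2^n\nu_n/16)$. By (5.7), almost surely infinitely many of them occur.

The expected number of deleted points of $\Pi_n$ in $[2^{n-1},2^n]$ is at most

$$2^n\nu_ne_n=q_nN_n^2e_n\le Cn^2d_n^{-1/2}.$$

This is summable by (5.4). Almost surely, then, for infinitely many $n$ there is a retained point $\tau\in\Pi_n\cap[2^{n-1},2^n]$ with a high pulse.

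For such a point put $u=\tau$, $v=\tau+U_\tau$. No other term of (5.9) acts on $[u,v]$. The smoothing changes the primitive of $f_\tau$ by at most $2^{-k_n}\le\frac1{32}$. Consequently

$$\int_u^vh\,dt\ge\lambda_n^{-1/2}\Big(\frac{N_n}{16}-\frac1{32}\Big)\ge\frac{N_n}{32\sqrt{\nu_n}}=\frac1{32\,b_n}.$$

By (5.4), $\int_u^va\,dt\le2d_na(2^n)\le C$. Also $v\le C2^n$, so $b(v)\ge b_n/C$. This proves (3.2), and Lemma 3.1 completes the proof. ∎

Without strict stationarity, each interval $[2^{n-1},2^n)$ can have its own band, even though these bands overlap. This produces the second factor $L$.

**Theorem 5.2.** *Let* (i)–(iii) *hold and let $\int^\infty b^2L^2\,dt=\infty$. There is a noise satisfying* (iv), **N 1** *and* **N 2**, *with compactly supported covariance, which has properties 2 and 3 of Theorem 5.1.*

Proof. Take $\varepsilon=\frac12$. By (2.5), $\sum2^n\nu_n=\sum q_nN_n^2=\infty$. The sum still diverges over the set $\mathcal N$ of large $n$ with $2^n\nu_n\ge n^{-2}$. By (5.4) and (5.6), $\nu_nd_n\le C2^{-n/8}$. After discarding finitely many indices, we therefore have $\nu_nd_n\le1$ and $d_n\le2^{n-1}$ for $n\in\mathcal N$.

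Let $\xi_I$ be independent symmetric signs, indexed by the dyadic intervals of the line with $|I|\ge2$. The series

$$(5.10)\qquad \sum_I\xi_I|I|^{1/2}\psi_I(t)$$

has covariance $K_0$ by (5.1). The absolute values of its terms have sum less than 3.

For $n\in\mathcal N$, divide $[2^{n-1},2^n)$ into dyadic intervals $J$ of length $d_n$. For each $J$, remove from (5.10) the terms with $I\subset J$ and $|I|>2^{k_n}$. In their place insert

$$\eta_J\,\nu_n^{-1/2}f_J(t-\min J).$$

Here $(f_J,U_J)$ is a $(k_n,m_n)$-pulse, and $\eta_J$ equals 1 with probability $\nu_nd_n$ and 0 otherwise. All these variables are independent of each other and of the signs.

By (5.1) and (5.2), the removed and the inserted parts have the same covariance. So the resulting process $z$ is centred and has covariance $K_0$. Let $V$ be uniform on $[0,1]$ and independent of $z$, and put

$$h(t)=\int_{t-1}^tz(y+V)\,dy .$$

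Since $EK_0(t+V,t'+V)=\Delta_0(t-t')$, the continuous process $h$ is wide-sense stationary with covariance $\Delta_0*\Delta_0$. On $[2^{n-1},2^n)$ we have

$$(5.11)\qquad |z|\le3+\nu_n^{-1/2}2^{-k_n}.$$

Together with (5.5), this gives **N 2** and property 2.

The events that $\eta_J=1$ and the pulse of $J$ is high are independent. Their probabilities have sum at least $\sum_{n\in\mathcal N}2^n\nu_n/16=\infty$. So almost surely infinitely many of them occur.

For such a $J$ put $u=\min J$, $v=u+U_J$. The inserted pulse contributes at least $1/(16b_n)$ to $\int_u^vz\,dt$. The remaining terms contribute in absolute value at most

$$\sum_{1\le i\le k_n}2^{i/2}+d_n\sum_{i>m_n}2^{-i/2}\le C\sqrt{d_n}=o(1/b_n),$$

because $b_n^2d_n\le\nu_nd_n\to0$. The integrals of $h$ and $z$ over $[u,v]$ differ by at most $2\sup_{[u-1,v+1]}|z|$. This is also $o(1/b_n)$, by (5.11), (2.4) and $k_n\to\infty$.

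Finally, $b(v)\ge b_n$, and $\int_u^va\,dt\le2d_na(2^n)\le C$. Thus (3.2) holds almost surely. ∎

**Remark 5.1.** Theorems 4.1, 5.1 and 5.2, with Remark 3.1, prove the table of Section 1. For example, take

$$c(t)=\frac1{\log t},\qquad b(t)=(t\log t)^{-1/2}(\log\log t)^{-s}\qquad\text{for large } t.$$

The classical condition holds for $s>\frac12$. For bounded noise with integrable covariance, convergence is guaranteed exactly for $s>1$ under strict stationarity, and exactly for $s>\frac32$ under wide-sense stationarity.

For the procedure (2.1) with bounded noise, both criteria reduce to $\int^\infty a^2dt<\infty$. With finite variance only, they are $\int^\infty a^2\log t\,dt<\infty$ and $\int^\infty a^2\log^2t\,dt<\infty$.

**Remark 5.2.** Let $1/b(t)=\sqrt t\,\log t\,(\log\log t)^{1/2}$ for large $t$. Apply Theorem 5.1 with $a=1/t$, $c=1/(2tb)$ and $M\equiv1$. For the resulting bounded noise, (3.2) shows that the sequence $\int_j^{j+1}h\,dt$ violates (1.3) at $s=\frac12$. By the second mean value theorem, (3.2) also shows that $\int^\infty bh\,dt$ diverges almost surely.

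Now keep $b$ and $h$, but take $c=1/\log t$ and $a=2bc$. By Theorem 4.1 this procedure converges almost surely, although its weighted noise integral diverges.

**Remark 5.3.** For bounded noise, the mixing exponent in Theorem 5.1 cannot in general be improved beyond $-1$. A series of centred variables $Y_j$ converges almost surely if their strong mixing coefficients are summable and $\sum\|Y_j\|_\infty^2<\infty$ (Rio [12, Chapter 3]). Apply this to $Y_j=\int_j^{j+1}bh\,dt$. If $h$ is bounded and $\beta(s)=O(s^{-1-\varepsilon})$, then $\int^\infty b^2dt<\infty$ already gives $W(u)\to0$, and Lemma 3.1 applies.

## 6. THE EXACT RANGE OF POWER SPANS

We return to the hypothesis of [13], which does not require stationarity. Let $\Gamma(t,t')$ be the covariance of $h$.

**C 1:** $\Gamma(t,t)$ is continuous and bounded, and $\int_0^t\int_0^t|\Gamma(\tau,\tau')|\,d\tau\,d\tau'=O(t^{2-\alpha})$ as $t\to\infty$.

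Assumptions (ii) and (iii) are not imposed in this section.

**Theorem 6.1.** *Let* (i) *and* **A** *hold, let $0<\alpha<2$ and $0<\gamma\le1$, and let $a(t)=1/t$, $c(t)=t^{-\gamma}$ for $t\ge1$. The procedure* (1.1) *converges almost surely to a point of $\Theta$ for every noise satisfying* (iv) *and* **C 1** *if and only if $\gamma<\alpha/2$.*

Proof. Here $b(t)=t^{\gamma-1}/2$, so Lemma 3.1 applies.

Let $\gamma<\alpha/2$. Use the decomposition from the proof of Theorem 4.1 with $p=2$ and the levels $-2n\le i\le n+1$. By **C 1**, $EH_{i,n}^2\le C2^{n(2-\alpha)}$. The square of the integral of $h$ over any end piece is at most $4^{-n}\int_0^{2^{n+2}}h^2dt$, whose mean is $O(2^{-n})$. Hence

$$E\sup_{2^n\le u\le2^{n+1}}W^2(u)\le Cn^22^{n(2\gamma-\alpha)}.$$

The right side is summable, so $W(u)\to0$ almost surely.

Let $\gamma\ge\alpha/2$. Take $h(t)=\xi(1+t)^{-\alpha/2}$, where $\xi$ is a symmetric random sign. This noise satisfies **C 1**, and (3.2) holds with $u_j=2^j$, $v_j=2^{j+1}$. ∎
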